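\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,enumitem,algorithm,algorithmic,hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{The Bit Cost of Near-Optimal Private Vector Quantization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A client holds a unit vector in $\R^d$ and sends one $\epsilon$-locally differentially private message. The server must form an unbiased estimate, and the two share no randomness. The SSTQ scheme of Javanmard, Woodruff and Mirrokni does this with $\log_2d+b+O(1)$ bits and mean squared error (MSE) $O(d[1+2^b/(\epsilon\wedge\epsilon^2)])$. We determine how many bits it takes to come within a factor $1+\gamma$ of the smallest MSE attainable with unlimited communication. For every $\epsilon>0$, every $\gamma\in(0,1]$ and all sufficiently large $d$, the answer is
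\[
\log_2d+\frac{\epsilon\log_2e}{1+\gamma}+2\log_2\frac1\gamma\ \pm\ O(\log(2+\epsilon)).
\]
The upper bound uses a fixed codebook and a linear-programming encoder. The lower bound, which is the main contribution, holds for every codebook and every encoder. Its proof also shows that embedding $\ell_2^d$ into $\ell_1^N$ with small distortion $1+\gamma$ requires $N=\Omega(d/\gamma^2)$ for large $d$, matching Gordon's upper bound.
\end{abstract}

\section{Introduction and Motivation}

In federated learning a server averages high-dimensional vectors held by many clients. Each message should be short and should satisfy local differential privacy (LDP). It should also decode without bias, because averaging removes variance but not bias. Constant factors in the variance matter, since doubling the variance doubles the number of clients needed.

Without a communication constraint the problem is solved. On the unit sphere, PrivUnit~\cite{BDFKR} has the smallest MSE of any unbiased $\epsilon$-LDP mechanism~\cite{AFT}. We call this value $\OPT$. PrivUnit outputs a real vector, and there are three families of alternatives with short messages.

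The first family quantizes onto a fixed codebook. It includes vqSGD~\cite{vqSGD} and the schemes based on Kashin's representation~\cite{FGV,CKO,SSTQ}. These are exactly unbiased and can run without shared randomness, but their guarantees lose at least a constant factor against $\OPT$. The most recent, SSTQ, sends $\log_2d+b+O(1)$ bits and has MSE $O(d[1+2^b/(\epsilon\wedge\epsilon^2)])$ \cite[Theorem 4.3]{SSTQ}. This bound gets worse as $b$ grows.

The second family uses fresh randomness shared by each client and the server~\cite{Shah,Isik,PPR}. It approaches $\OPT$ with a number of bits that does not depend on $d$. The server must know which randomness belongs to which message, which is an obstacle when messages are anonymized.

The third family sends the randomness as a short seed. Feldman and Talwar~\cite{FT} compress PrivUnit to $O(\log d+\epsilon)$ bits, assuming an exponentially strong pseudorandom generator. The fast version of ProjUnit~\cite{ProjUnit} attains $(1+o(1))\OPT$ with $O(\epsilon\log^2d)$ bits and a small bias.

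These results do not say how long a message must be to come within a prescribed factor of $\OPT$. We answer this question for unbiased mechanisms without shared randomness. Table~\ref{tab} compares the guarantees.

\begin{table}[ht]
\centering
\caption{Single-message guarantees for unit inputs and large $d$. The rows for \cite{Shah,FT,ProjUnit} are stated for $\epsilon\ge1$ and suppress the dependence on the accuracy.}\label{tab}
\resizebox{\textwidth}{!}{
\begin{tabular}{llll}
\toprule
\textbf{Mechanism}&\textbf{Bits per client}&\textbf{MSE}&\textbf{Relaxation used}\\
\midrule
PrivUnit \cite{BDFKR,AFT}&continuous output&$\OPT$&none\\
SQKR \cite{CKO}&$O(\lceil\epsilon\rceil\log d)$&$O(\OPT)$&none\\
SSTQ \cite{SSTQ}&$\log_2d+b+O(1)$&$O(d[1+2^b/(\epsilon\wedge\epsilon^2)])$&none\\
MMRC \cite{Shah}&$O(\epsilon)$&near $\OPT$&shared randomness\\
Seed compression \cite{FT}&$O(\log d+\epsilon)$&near $\OPT$&pseudorandom generator\\
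Fast ProjUnit \cite{ProjUnit}&$O(\epsilon\log^2d)$&near $\OPT$&small bias\\
\midrule
\textbf{Theorem \ref{thm:main}} (both directions)&$\log_2\frac d{\gamma^2}+\frac{\epsilon\log_2e}{1+\gamma}\pm O(\log(2+\epsilon))$&$(1+\gamma)\OPT$&none\\
\bottomrule
\end{tabular}}
\end{table}

\subsection{Our Contributions}
\begin{itemize}[leftmargin=*]
\item \textbf{A near-optimal fixed codebook.} For every $d\ge3$ and $\epsilon>0$ we give an exactly unbiased $\epsilon$-LDP quantizer whose second moment is within a factor $1+\gamma$ of that of PrivUnit. It uses $\log_2(de^\epsilon/\gamma^2)+O(1)$ bits (Theorem~\ref{thm:upper}).
\item \textbf{A matching lower bound.} We determine the number of bits needed for MSE $(1+\gamma)\OPT$ in high dimension, up to an additive $O(\log(2+\epsilon))$ (Theorem~\ref{thm:main}). For bounded $\epsilon$ the gap is a constant number of bits, uniformly in $\gamma$.
\item \textbf{The value of extra bits.} With $\log_2d+b$ bits, the budget of SSTQ, the optimal second moment is $\Theta(d/(\epsilon^2\wedge\epsilon\wedge b))$ once $b$ exceeds a constant. For fixed $\epsilon$ and large $d$, the optimal MSE is $(1+\Theta_\epsilon(2^{-b/2}))\OPT$ (Corollary~\ref{cor:b}).
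\item \textbf{Euclidean subspaces of $\ell_1$.} The lower bound gives the sharp dependence on the distortion for almost isometric embeddings of $\ell_2^d$ into $\ell_1^N$ (Corollary~\ref{cor:l1}).
\end{itemize}

\subsection{Distinctions from Prior Compressed LDP Mechanisms}
First, SSTQ spends $\log_2d$ of its bits on an index that is independent of the input. This forces an MSE of at least $d-1$ for every $\epsilon$ and $b$ (Remark~\ref{rem:barrier}). In our mechanism the whole message depends on the input.

Second, the construction closest to ours is MMRC, due to Shah et al.~\cite{Shah}. It draws random candidates on the sphere and confines their selection probabilities to an interval whose endpoints have ratio $e^\epsilon$. We use the same interval. MMRC is unbiased on average over fresh candidates, whereas we fix the candidates once and solve for probabilities with exactly the right mean. Writing the input as a convex combination of fixed codewords is the idea behind vqSGD~\cite{vqSGD}.

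Third, the lower bounds in \cite{DR,CKO} hold up to constant factors in the MSE, so they cannot detect the dependence on $\gamma$. The exact optimality results in \cite{Isik} concern shared randomness. Our lower bound rests on a new geometric inequality, Theorem~\ref{thm:core}.

\section{Related Work and Mathematical Preliminaries}
\subsection{Related Work}
\textbf{Mechanism Design by Optimization.} Asi, Feldman and Talwar~\cite{AFT} prove the optimality of PrivUnit through a linear program. For scalar inputs, Chaudhuri, Guo and Rabbat~\cite{CGR} optimize finite unbiased mechanisms numerically, and Park, Yoon and Lee~\cite{PYL} use duality to find the exact risk for small $\epsilon$. Lemma~\ref{lem:reduce} is a duality argument of this kind that keeps track of the number of messages.

\textbf{Embeddings into $\ell_1$.} The space $\ell_2^d$ embeds into $\ell_1^N$ with distortion $1+\gamma$ and $N=O(d/\gamma^2)$ \cite{FLM,Gordon}. For fixed $d$, Bourgain, Lindenstrauss and Milman~\cite{BLM} proved $N\ge c_d\gamma^{-2(d-1)/(d+2)}$. Li~\cite{Li} recently showed by counting that \emph{some} $d$-dimensional subspace of $L_1$ needs $N\ge d/(\gamma^2\operatorname{polylog}(1/\gamma))$. Corollary~\ref{cor:l1} has no logarithmic loss and applies to $\ell_2^d$ itself, although it requires much larger $d$ than Li's theorem.

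\textbf{Gaussian Methods.} Theorem~\ref{thm:sidak} adapts a classical use of \v Sid\'ak's inequality going back to Gluskin~\cite{Gluskin}. The proof of Theorem~\ref{thm:core} lowers a function on the sphere by a second-order perturbation, an idea inspired by Subag's Hessian descent~\cite{Subag}. It controls Gaussian polynomials through tensor contractions, as in the fourth moment theorem~\cite{NP}.

\subsection{Mathematical Preliminaries}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^r}$ for moments. The letters $c,C$ denote positive absolute constants that may change between occurrences. Put $\lambda=e^\epsilon-1$.

\begin{definition}[Private quantizer]
An $(\epsilon,M)$-quantizer consists of fixed codewords $c_1,\dots,c_M\in\R^d$ and, for each $x\in\Sph$, a distribution $p(\cdot\mid x)$ on $[M]$ such that
\[
p(i\mid x)\le e^\epsilon p(i\mid x')\quad\text{and}\quad\sum_jp(j\mid x)c_j=x\qquad\text{for all }i,x,x'.
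\]
Its output is $\hat x=c_Z$ with $Z\sim p(\cdot\mid x)$, and its MSE is $\sup_x\E\|\hat x-x\|^2=\sup_x\E\|\hat x\|^2-1$. Let $V(d,\epsilon,M)$ be the infimum of the MSE over such quantizers.
\end{definition}

\noindent\textbf{The Unconstrained Optimum.} Let $U$ be uniform on $\Sph$, and let $m_*\in(0,1)$ be the unique solution of
\begin{equation}\label{eq:mstar}
m_*=\lambda\,\E(U_1-m_*)_+ .\qquad\text{We set}\qquad\OPT=m_*^{-2}-1.
\end{equation}
For any function $0\le y\le1$, equation \eqref{eq:mstar} gives $\E[(1+\lambda y(U))(U_1-m_*)]\le0$, with equality for $y=\one\{U_1>m_*\}$. So $m_*$ is the largest mean of $U_1$ under a density whose values differ by a factor of at most $e^\epsilon$. Hence $\OPT$ is the MSE of optimally tuned PrivUnit. It is known~\cite{BDFKR,DR} that
\begin{equation}\label{eq:order}
\OPT+1=\Theta\big(d/(\epsilon\wedge\epsilon^2)\big)\qquad\text{for }0<\epsilon\le d.
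\end{equation}

\noindent\textbf{Gaussian Notation.} Let $g\sim N(0,1)$, let $\varphi_s$ be the density of $N(0,s)$, and put $\varphi=\varphi_1$. Define
\[
J(a,s)=\E(\sqrt s\,g-a)_+,\qquad J(a)=J(a,1).
\]

\noindent\textbf{Cited Tools.} We use three standard results.
\begin{enumerate}[label=(T\arabic*)]
\item \emph{Uniform deviations} (the expectation bound of \cite{GK} with Talagrand's inequality~\cite{Tal}). Let $\mathcal A$ be a pointwise measurable class of sets of VC dimension at most $D$, each of probability $y>0$. The empirical measure $P_N$ of $N$ independent samples satisfies
\[
\Big\|\sup_{A\in\mathcal A}|P_N(A)-y|\Big\|_{L^D}\le C\Big(\sqrt{yD\ln(e/y)/N}+D\ln(e/y)/N\Big).
\]
\item \emph{\v Sid\'ak's inequality}~\cite{Sidak}. Centered jointly Gaussian variables satisfy $\Pr(\max_i|Y_i|\le y)\ge\prod_i\Pr(|Y_i|\le y)$.
\item \emph{Hypercontractivity}~\cite[Chapter 5]{Janson}. A polynomial $F$ of degree at most $8$ in Gaussian variables satisfies $\|F\|_{L^r}\le r^4\|F\|_{L^2}$ for $r\ge2$.
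\end{enumerate}

\section{Box-Constrained Quantization (BoxQuant)}
\textbf{The Algorithmic Pipeline.} Fix $\gamma\in(0,1]$ and $M=2N$. Draw $u_1,\dots,u_N$ independently and uniformly from $\Sph$, and put $u_{N+j}=-u_j$. Like the frame in SSTQ, this codebook is drawn once and serves all clients in all rounds. Set
\[
q=\Pr(|U_1|>m_*),\qquad p_0=\frac1{M(1+\lambda q/2)},\qquad m=\frac{m_*}{\sqrt{1+\gamma}}.
\]
Let $\mathcal P$ be the set of probability vectors in the box $[p_0,e^\epsilon p_0]^M$. It contains the uniform distribution, so it is nonempty.

\begin{algorithm}[ht]
\caption{BoxQuant Encoding and Decoding}
\begin{algorithmic}[1]
\REQUIRE $x\in\R^d$ with $\|x\|\le1$.
\STATE \textbf{Mean matching:} The client solves the linear program $\min_{p\in\mathcal P}\|\sum_ip_iu_i-mx\|_\infty$.
\STATE \textbf{Sampling:} The client sends $Z\sim p$, using $\lceil\log_2M\rceil$ bits.
\STATE \textbf{Decoding:} The server returns $\hat x=u_Z/m$.
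\end{algorithmic}
\end{algorithm}

\noindent\textbf{Theoretical Guarantees.} The following theorem is proved in Appendix~\ref{app:upper}.

\begin{theorem}[Privacy, unbiasedness and MSE]\label{thm:upper}
BoxQuant is $\epsilon$-LDP for every codebook. Let $d\ge3$, $\epsilon>0$, $\gamma\in(0,1]$ and $M\ge Cde^\epsilon/\gamma^2$. With probability at least $1-e^{-d}$, the codebook is such that for all $\|x\|\le1$,
\[
\E\hat x=x,\qquad\E\|\hat x-x\|^2=(1+\gamma)(\OPT+1)-\|x\|^2.
\]
Both expectations are over the client's private randomness only.
\end{theorem}

\begin{remark}\label{rem:barrier}
Suppose an unbiased $\hat x$ is always a multiple of a random unit vector $u$ whose law does not depend on $x$, as in SSTQ. Some $x\in\Sph$ has $\E\ip ux^2\le1/d$. For this input, Cauchy--Schwarz gives $1=\E\ip{\hat x}x\le(\E\|\hat x\|^2/d)^{1/2}$. So the MSE is at least $d-1$, while $\OPT=O(d/\epsilon)$ for $1\le\epsilon\le d$.
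\end{remark}

\section{Limits of Codebook Optimization}
We now show that no design does much better than a random codebook. The first step converts an arbitrary quantizer into a finitely supported measure on the sphere. Proofs for this section are in Appendices~\ref{app:reduce} and~\ref{app:core}.

\begin{lemma}\label{lem:reduce}
Suppose an $(\epsilon,M)$-quantizer satisfies $\E\|\hat x\|^2\le m^{-2}$ for all $x\in\Sph$, where $m>0$. Then there is a probability measure $\mu$ supported on at most $M$ antipodal pairs of unit vectors such that
\[
\int(\ip ux-m)_+\,d\mu(u)\ge m/\lambda\qquad\text{for all }x\in\Sph.
\]
\end{lemma}

Positivity of this integral already gives a bound, which suffices when $\gamma$ is not small.

\begin{theorem}\label{thm:sidak}
If an $(\epsilon,M)$-quantizer satisfies $\E\|\hat x\|^2\le d/\rho^2$ for all $x\in\Sph$, where $\rho>0$, then $M\ge c\,d\,e^{\rho^2/2}/(2+\rho)^4$.
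\end{theorem}

For small $\gamma$ we need the value of the integral. On the sphere of radius $\sqrt d$, the average of $x\mapsto\int(\ip ux-t)_+d\mu(u)$ tends to $J(t)$, whatever $\mu$ is. The next theorem says how many atoms are needed for the minimum to be close to the average.

\begin{theorem}[Support size of nearly uniform measures]\label{thm:core}
There is an absolute constant $C$ with the following property. Let $t\ge0$, $0<\beta\le(2+t)^{-C}$ and $d\ge d_0(t,\beta)$. If a probability measure $\mu$ supported on $N$ points of $\Sph$ satisfies
\[
\int(\ip ux-t)_+\,d\mu(u)\ge(1-\beta)J(t)\qquad\text{whenever }\|x\|=\sqrt d,
\]
then
\[
N\ge\frac{d}{(2+t)^C\,\beta^2\,\varphi(t)}.
\]
\end{theorem}

To see where the exponent $2$ comes from, take $t=0$ and nearly orthogonal, isotropic atoms $u_j$ of equal weight. For independent Gaussian vectors $z_1,z_2,z_3$, consider
\[
X=\sum_j\ip{u_j}{z_1}\ip{u_j}{z_2}\ip{u_j}{z_3}\,u_j.
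\]
In $\ip{u_i}X$, the term $j=i$ has constant size, and the others add up to nearly Gaussian noise of variance $N/d$. We can therefore add $\eta X$ to $z_1+z_2+z_3$ with $|\eta|$ of order $\sqrt{d/N}$. At fixed total variance, this moves every marginal away from the Gaussian law by about $\eta$, and one sign of $\eta$ lowers the integral. The proof makes this work for arbitrary weights and positions. It uses the hypothesis to bound the clustering of the atoms, and it builds $X$ from a spectral projection.

\begin{corollary}\label{cor:l1}
Let $0<\gamma\le c$ and $d\ge d_0(\gamma)$. If $A\in\R^{N\times d}$ satisfies $\|x\|\le\|Ax\|_1\le(1+\gamma)\|x\|$ for all $x$, then $N\ge cd/\gamma^2$.
\end{corollary}

\section{The Optimal Bit-Width}
Let $B(d,\epsilon,\gamma)$ be the least value of $\log_2M$ for which some $(\epsilon,M)$-quantizer has MSE at most $(1+\gamma)\OPT$. The results of this section are proved in Appendix~\ref{app:main}.

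\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $C$ such that for all $\epsilon>0$, $\gamma\in(0,1]$ and $d\ge d_0(\epsilon,\gamma)$,
\[
\left|B(d,\epsilon,\gamma)-\log_2d-\frac{\epsilon\log_2e}{1+\gamma}-2\log_2\frac1\gamma\right|\le C\log_2(2+\epsilon).
\]
\end{theorem}

SSTQ with codebook bit-width $b$ uses more than $2^bd$ messages. For that budget we obtain the following.

\begin{corollary}\label{cor:b}
\begin{enumerate}[label=(\roman*)]
\item For $d\ge3$, $0<\epsilon\le d$ and integers $b\ge C$,
\[
V(d,\epsilon,2^bd)+1=\Theta\Big(\frac d{\epsilon^2\wedge\epsilon\wedge b}\Big).
\]
\item For each $\epsilon>0$ there are $c_\epsilon,C_\epsilon,b_\epsilon>0$ such that, for integers $b\ge b_\epsilon$ and $d\ge d_0(\epsilon,b)$,
\[
1+c_\epsilon2^{-b/2}\le\frac{V(d,\epsilon,2^bd)}{\OPT}\le1+C_\epsilon2^{-b/2}.
\]
\end{enumerate}
\end{corollary}

The rate in (i) is the one SQKR attains with $b$ bits and shared randomness~\cite{CKO}; we record it for comparison with SSTQ. Part (ii) says that, up to constants, two more bits halve the excess MSE, and no quantizer converges faster.

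\bigskip
\noindent\textbf{Conclusion and Limitations.} Theorem~\ref{thm:main} identifies what dimension, privacy and accuracy each cost in unbiased private quantization without shared randomness. A gap of $O(\log(2+\epsilon))$ bits remains. The threshold $d_0$ given by our lower-bound proof is exponential in a power of $1/\gamma$, whereas Theorems~\ref{thm:upper} and~\ref{thm:sidak} have no such restriction. The encoder runs in time polynomial in $M$ and is much slower than fast ProjUnit. We do not know whether the same message length can be attained in near-linear time.

\appendix
\section{Proofs for the BoxQuant Mechanism}\label{app:upper}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Every message has probability in $[p_0,e^\epsilon p_0]$, which gives privacy. Suppose the compact convex set $\mathcal K=\{\sum_ip_iu_i:p\in\mathcal P\}$ contains the ball of radius $m$. Then the linear program has value zero, so $\E\hat x=x$, and the MSE formula follows from $\|\hat x\|=1/m$. Since $m\le(1-\gamma/4)m_*$, it suffices to show that the support function of $\mathcal K$ is at least $(1-\gamma/4)m_*$ on $\Sph$.

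\textbf{Step 1: The support function.} For $x\in\Sph$, put
\[
G(r)=\Pr(|U_1|>r),\qquad G_x(r)=\tfrac1N\#\{j\le N:|\ip{u_j}x|>r\}.
\]
The members of $\mathcal P$ are the vectors $p_i=p_0(1+\lambda y_i)$ with $0\le y_i\le1$ and $\sum_iy_i=qN$. Since $\sum_iu_i=0$, we have $\sum_ip_i\ip{u_i}x=p_0\lambda\sum_iy_i\ip{u_i}x$. Assigning the mass $qN\le N$ greedily to the largest inner products shows that the support function equals $p_0\lambda NI_x$, where
\[
I_x=\int_0^1\min(G_x(r),q)\,dr.
\]
By \eqref{eq:mstar}, $\int_{m_*}^1G=2m_*/\lambda$. So $I:=\int_0^1\min(G,q)=qm_*+2m_*/\lambda$ satisfies $p_0\lambda NI=m_*$. We must show $I_x\ge(1-\gamma/4)I$ for all $x$.

\textbf{Step 2: Uniform deviations.} Let $D(r)=\sup_x(G(r)-G_x(r))_+$. Monotonicity of $G_x$ gives
\[
I-I_x\le W:=m_*D(m_*)+\int_{m_*}^1D(r)\,dr.
\]
The sets $\{u:|\ip ux|>r\}$ are unions of two open halfspaces, so they have VC dimension $O(d)$. Apply (T1), using also $D(r)\le G(r)$ and $\min(y,\sqrt{yz}+z)\le2\sqrt{yz}$. This gives
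\[
\|D(r)\|_{L^d}\le C\sqrt{d/N}\,H(G(r)),\qquad H(y)=\sqrt{y\ln(e/y)}.
\]
The function $H$ is increasing on $[0,1]$.

\textbf{Step 3: Log-concavity.} For $d\ge3$ the density of $|U_1|$ is log-concave, and hence so is $G$. Choose $\ell$ with $G(m_*+\ell)=q/e$. Then $G(m_*+j\ell)\le qe^{-j}$ for integers $j\ge0$. It follows that $\int_{m_*}^1H(G)\le C\ell H(q)$, while $I\ge q(m_*+\ell/e)$. By Minkowski's inequality,
\[
\|W/I\|_{L^d}\le C\sqrt{\frac{d\ln(e/q)}{Nq}}.
\]
Since $G(0)=1$, log-concavity also gives $G(r)\le q^{r/m_*}$ for $r\ge m_*$. Integrating yields $2m_*/\lambda\le m_*q/\ln(1/q)$, and therefore $\ln(e/q)/q\le Ce^\epsilon$. For $N\ge Cde^\epsilon/\gamma^2$ we thus have $\|W/I\|_{L^d}\le\gamma/(4e)$. Markov's inequality gives $\Pr(W/I>\gamma/4)\le e^{-d}$.
\end{proof}

\section{Proofs of the Geometric Reductions}\label{app:reduce}
\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
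Let $p_i=\inf_xp(i\mid x)$, so that $p_i\le p(i\mid x)\le e^\epsilon p_i$. For $c_i\ne0$ put $u_i=c_i/\|c_i\|$. Unbiasedness and $\E\|\hat x\|\le1/m$ give
\[
0\le\E\big[\ip{\hat x}x-m\|\hat x\|\big]\le\sum_{i:c_i\neq0}p_i\|c_i\|\Big[\ip{u_i}x-m+\lambda(\ip{u_i}x-m)_+\Big].
\]
Average this inequality over $x$ and $-x$, which cancels the linear terms. The claim follows by giving each of $\pm u_i$ mass proportional to $p_i\|c_i\|$. These masses are not all zero, because $\hat x$ is not identically zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sidak}]
The codewords span $\R^d$, so $M\ge d$, which settles the case $\rho<2$. Let $\rho\ge2$, $\delta=\rho^{-2}$ and $z\sim N(0,I_d)$. Lemma~\ref{lem:reduce} provides at most $M$ unit vectors with $\max_i|\ip{u_i}z|\ge\rho\|z\|/\sqrt d$. Moreover $\Pr(|g|>(1-\delta)\rho)\le y:=e^{1-\rho^2/2}\le1/e$. By (T2) and the Chernoff bound $\Pr(\|z\|^2\le sd)\le(se^{1-s})^{d/2}$ for $s\le1$,
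\[
e^{-2yM}\le(1-y)^M\le\Pr\big(\|z\|\le(1-\delta)\sqrt d\big)\le e^{-\delta^2d}.
\]
Thus $M\ge d/(2y\rho^4)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:l1}]
Let $a_i$ be the nonzero rows of $A$ and $W=\sum_i\|a_i\|$. Averaging the upper bound over the sphere and using $\E|U_1|\ge\sqrt{2/(\pi d)}$ gives $W\le(1+\gamma)\sqrt{\pi d/2}$. Let $\mu$ give mass $\|a_i\|/(2W)$ to each of $\pm a_i/\|a_i\|$. For $\|x\|=\sqrt d$,
\[
\int\ip ux_+\,d\mu=\frac{\|Ax\|_1}{2W}\ge\frac1{(1+\gamma)\sqrt{2\pi}}\ge(1-\gamma)J(0).
\]
Apply Theorem~\ref{thm:core} with $t=0$ and $\beta=\gamma$.
\end{proof}

\section{Proof of the Support Size Bound}\label{app:core}
This appendix proves Theorem~\ref{thm:core}. We choose a base point and then test the hypothesis against three random perturbations of it. The first two constrain the geometry of the atoms, and the third bounds their number.

\subsection{Conventions and Gaussian Estimates}
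Write $\mu=\sum_{i\le N}w_i\delta_{u_i}$ and $f(x)=\sum_iw_i(\ip{u_i}x-t)_+$. Put
\[
\tau=2+t,\qquad\sigma=\tau^{-2}\le1/4.
\]
In this appendix, $X\lesssim Y$ means $X\le\tau^CY$ for an absolute constant $C$. An $o(1)$ term tends to zero as $d\to\infty$ at a rate depending only on $t$ and $\beta$, and in particular not on $\mu$ or $N$. We assume that $\beta\le\tau^{-C}$ for a sufficiently large $C$, and that $d$ is sufficiently large.

Direct calculation gives
\begin{equation}\label{eq:Jder}
\partial_sJ(a,s)=\tfrac12\varphi_s(a),\qquad\partial_s^2J(a,s)=\tfrac14\varphi_s''(a),\qquad|J(a,s)-J(a,s')|\le\sqrt{|s-s'|}.
\end{equation}
From $J(a)=\varphi(a)\int_0^\infty ye^{-ay-y^2/2}dy$, restricting to $y\le1/(1+|a|)$ for the lower bound, we get
\begin{equation}\label{eq:Jbd}
J(a)\ge\frac{\varphi(a)}{2e(1+|a|)^2}\quad(a\in\R),\qquad J(a)\le\varphi(a)\quad(a\ge0).
\end{equation}
With $y=t^2-1$ we have $\varphi''(t)=y\varphi(t)$ and $\varphi^{(4)}(t)=(y^2-4y-2)\varphi(t)$. We can therefore fix $k\in\{2,3\}$ such that
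\[
\psi:=\varphi^{(2k-2)}\quad\text{satisfies}\quad|\psi(t)|\ge\varphi(t)/4.
\]
Fix an absolute constant $C_0\ge4$ so large that $|\psi(a)|\le\sigma^5\varphi(t)/32$ for $|a|>C_0\tau$. For $|a|\le C_0\tau$ we have $|\psi(a)|\lesssim\varphi(a)$. If $s_0\in\{1,1/k\}$ and $|s-s_0|\le\sigma$, then
\begin{equation}\label{eq:env}
\varphi_s(a)\gtrsim\varphi_{s_0}(a)\quad(|a|\le C_0\tau),\qquad\varphi_s(a)+|\varphi_s''(a)|\lesssim\varphi_{s_0}(a)+\varphi(t)\quad(a\in\R).
\end{equation}
Indeed, $s\in[1/12,5/4]$. For $|a|\le C_0\tau$ the quantity $a^2|1/s-1/s_0|$ is bounded by an absolute constant, and for $|a|>C_0\tau$ we have $\varphi_s(a)+|\varphi_s''(a)|\le Ce^{-a^2/4}\le C\varphi(t)$.

\subsection{Choosing a Base Point}
For $x_0\in\R^d$ define
\[
a_i=\frac{t-\ip{u_i}{x_0}}\sigma,\quad S=\{i:|a_i|\le C_0\tau\},\quad\nu_i=\frac{w_i\varphi(a_i)}{\varphi(t)}\one\{i\in S\},\quad\bar\nu_i=\nu_i+w_i.
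\]
Then $f(x_0+\sigma\xi)=\sigma\sum_iw_i(\ip{u_i}\xi-a_i)_+$. Since $\varphi(a_i)\le\varphi(t)$ for $i\notin S$, we also have
\begin{equation}\label{eq:nubar}
w_i(\varphi(a_i)+\varphi(t))\le2\bar\nu_i\varphi(t).
\end{equation}
Call a random vector $\xi$ \emph{admissible} if $\E\xi\xi^\top\preceq2I$ and $\E(1-\|\xi\|^2/d)_+=o(1)$. The quantity
\[
\cD(\xi)=\frac1{\varphi(t)}\sum_iw_i\Big[J(a_i)-\E(\ip{u_i}\xi-a_i)_+\Big]
\]
measures how much $\xi$ lowers $f$ compared with a standard Gaussian perturbation.

\begin{lemma}\label{lem:base}
There are $x_0\in\R^d$ and $\theta_0\gtrsim1$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\sum_i\bar\nu_i\lesssim1$ and $|S|\lesssim N\varphi(t)$;
\item $\cD(\xi)\lesssim\beta$ for every admissible $\xi$;
\item if $\pi_i\in[0,1]$ and $\sum_i\nu_i(1-\pi_i)\le2\theta_0$, then $|\sum_iw_i\psi(a_i)\pi_i|\gtrsim\varphi(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
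Put $f_*=(1-\beta)J(t)$. For real $h$, we have $(yh-t)_+\ge(h-t)_+$ if $y\ge1$, and $(yh-t)_+\ge y(h-t)_+-(1-y)t$ if $0\le y\le1$. The hypothesis of the theorem therefore gives
\[
f(x)\ge f_*-(f_*+t)(1-\|x\|^2/d)_+\qquad\text{for all }x\in\R^d.
\]
Let $\mathcal E$ be the set of $x_0$ with $|\|x_0\|^2/d-(1-\sigma^2)|\le d^{-1/4}$. For $x_0\in\mathcal E$ and admissible $\xi$ we have $\E|\ip{x_0}\xi|\le2\sqrt d$. Expanding $\|x_0+\sigma\xi\|^2$ gives
\begin{equation}\label{eq:test}
\E_\xi f(x_0+\sigma\xi)\ge f_*-o(1).
\end{equation}

Now draw $x_0\sim N(0,(1-\sigma^2)I)$ and set
\[
Z_0=\frac{\sigma\sum_iw_iJ(a_i)}{J(t)},\quad Z_1=\frac{\sum_iw_i\psi(a_i)}{\sigma^{2k-1}\psi(t)},\quad Z_2=\frac{|S|}{\E|S|},\quad Z_3=\frac{Z_0-1+2\beta}{2\beta}.
\]
Each has mean one. For $Z_1$, this follows by differentiating $\E\varphi(a_i)=\sigma\varphi(t)$ in $t$ a total of $2k-2$ times, with $\sigma$ held fixed. Their second moments are bounded in terms of $t$ and $\beta$, and $\Pr(\mathcal E)\to1$. Hence
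\[
\E\big[\one_{\mathcal E}\,(Z_1-\tfrac14Z_2-\tfrac14Z_3)\big]=\tfrac12-o(1),
\]
and we may fix $x_0\in\mathcal E$ with $4Z_1\ge1+Z_2+Z_3$. Applying \eqref{eq:test} to $\xi\sim N(0,I)$ shows $Z_3\ge0$. Thus $Z_1\ge1/4$ and $Z_2,Z_3\le4Z_1$.

By \eqref{eq:Jbd}, $\sum_i\nu_i\lesssim Z_0$, and so $Z_1\lesssim1+\sum_i\nu_i\lesssim1+Z_0$. Also $Z_0\le1+2\beta Z_3\le1+8\beta Z_1$. Since $\beta$ is small, these inequalities force $Z_0\le3$. It follows that $Z_1,Z_2,Z_3\lesssim1$ and $Z_0-1\lesssim\beta$.

An index lies in $S$ exactly when $\ip{u_i}{x_0}$ is within $C_0/\tau$ of $t$. On that interval the density of $N(0,1-\sigma^2)$ is at most $C\varphi(t)$. So $\E|S|\le CN\varphi(t)$, which completes (a). For (b), \eqref{eq:test} and \eqref{eq:Jbd} give
\[
\cD(\xi)\le\frac{(Z_0-1+\beta)J(t)+o(1)}{\sigma\varphi(t)}\lesssim\beta.
\]
Finally, $Z_1\ge1/4$ and the choice of $C_0$ give
\[
\frac{|\sum_iw_i\psi(a_i)\pi_i|}{\varphi(t)}\ge\frac{\sigma^5}{16}-\frac{\sigma^5}{32}-\tau^C\sum_i\nu_i(1-\pi_i).
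\]
This proves (c) with $\theta_0=\sigma^5\tau^{-C}/128$.
\end{proof}

From now on $x_0$ is fixed.

\subsection{Removing Heavy Directions}
\begin{lemma}\label{lem:iso}
There are an orthogonal projection $P$ and a number $1\le K\lesssim1$ such that the vectors $v_i=Pu_i$ satisfy
\[
\sum_i\bar\nu_i\le K,\qquad\sum_i\bar\nu_iv_iv_i^\top\preceq\frac KdI,\qquad\sum_i\nu_i(1-\|v_i\|^{2k})\le\theta_0.
\]
\end{lemma}
\begin{proof}
For $\theta\in(0,1)$, let $P$ annihilate the top $\lfloor\theta d\rfloor$ eigenvectors of $\sum_i\bar\nu_iu_iu_i^\top$. The first two claims hold with $K=\sum_i\bar\nu_i/\theta$. Put $\ell_i=1-\|v_i\|^2$.

Let $\xi$ be a centered Gaussian with covariance $(1+\sigma\theta)I-\sigma(I-P)$. This matrix has trace at least $d$ and norm at most $2$, so $\xi$ is admissible. The variance of $\ip{u_i}\xi$ is $1+\sigma\theta-\sigma\ell_i$. By \eqref{eq:Jder}, \eqref{eq:env} and \eqref{eq:nubar},
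\[
\cD(\xi)=\sum_i\frac{w_i}{2\varphi(t)}\left[\int_{1+\sigma\theta-\sigma\ell_i}^{1+\sigma\theta}\varphi_s(a_i)\,ds-\int_1^{1+\sigma\theta}\varphi_s(a_i)\,ds\right]\ge\tau^{-C}\sum_i\nu_i\ell_i-\tau^C\theta\sum_i\bar\nu_i.
\]
Lemma~\ref{lem:base} gives $\sum_i\nu_i\ell_i\lesssim\beta+\theta$, with a constant independent of $\theta$. Since $1-\|v_i\|^{2k}\le3\ell_i$, a sufficiently small choice $\theta=\tau^{-C}$ proves the third claim.
\end{proof}

\subsection{Bounding the Clusters}
For a unit vector $u$, call an index $j$ \emph{near} $u$ if $\ip u{v_j}^2>d^{-1/2}$, and \emph{far} otherwise. Put
\[
r(u)=d\sum_{j\text{ near }u}\nu_j\ip u{v_j}^2.
\]
Lemma~\ref{lem:iso} gives $r(u)\le K$. On average over the atoms, $r$ is much smaller.

\begin{lemma}\label{lem:cluster}
$\sum_i\bar\nu_i\,r(u_i)\lesssim\beta$.
\end{lemma}
\begin{proof}
Let $y$ equal $\sqrt d\,v_j$ with probability $\bar\nu_j/K$, and $0$ with the remaining probability. Then $\E yy^\top\preceq I$, so $Y_i=\ip{u_i}y^2$ has mean at most one. For $L\ge1$ put
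\[
e_i(L)=\E\big[Y_i\min(Y_i/L,\,L/Y_i)^{1/2}\big]\le1,
\]
where the integrand is zero when $Y_i=0$. By a geometric series, the sum of $e_i(L)$ over all powers of two is at most $7$. So some power of two $L\in[d^{1/4},d^{1/2}]$ has $\sum_iw_ie_i(L)\le C/\ln d$. Fix this $L$.

Take independent copies $y_1,\dots,y_L$ of $y$. Given them, draw $\xi\sim N(0,Q)$ with
\[
Q=I-\E yy^\top+\frac1L\sum_ly_ly_l^\top.
\]
Then $\E\xi\xi^\top=I$ and $\Var\|\xi\|^2=\Var(\tr Q)+2\E\|Q\|_F^2\le2d+3d^2/L$. So $\xi$ is admissible.

Write $Y_{il}=\ip{u_i}{y_l}^2$ and $m_i=\E[Y_i\one\{Y_i>L\}]\le1$. Then
\[
u_i^\top Qu_i=1-m_i+\zeta_i+\frac1L\sum_lY_{il}\one\{Y_{il}>L\},
\]
where $\zeta_i$ is the centered average of the variables $Y_{il}\one\{Y_{il}\le L\}$. We have $\E\zeta_i^2\le e_i(L)$ and $\E[\sqrt{LY_i}\,\one\{Y_i>L\}]\le e_i(L)$. The last bound in \eqref{eq:Jder} and subadditivity of the square root give
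\[
\E J(a_i,u_i^\top Qu_i)\le J(a_i,1-m_i)+2e_i(L)^{1/4}.
\]
The difference $J(a_i)-J(a_i,1-m_i)$ is at least $\frac12\int_{1-\sigma m_i}^1\varphi_s(a_i)ds$. This is nonnegative, and by \eqref{eq:env} it is $\gtrsim m_i\varphi(a_i)$ for $i\in S$. Jensen's inequality gives $\sum_iw_ie_i(L)^{1/4}=o(1)$. Hence $\cD(\xi)\ge\tau^{-C}\sum_i\nu_im_i-o(1)$, and Lemma~\ref{lem:base}(b) yields $\sum_i\nu_im_i\lesssim\beta$.

Finally, $L\le\sqrt d$ and $\ip{u_i}{v_j}=\ip{u_j}{v_i}$. Therefore
\[
\sum_i\nu_im_i\ge\frac dK\sum_{i,j}\nu_i\bar\nu_j\ip{u_j}{v_i}^2\one\{i\text{ near }u_j\}=\frac1K\sum_j\bar\nu_jr(u_j).\qedhere
\]
\end{proof}

\subsection{The Perturbation Tensor}
Let $\kappa>0$ be a parameter, to be chosen as a function of $t$ and $\beta$. The constants in $\lesssim$ will not depend on $\kappa$. Put $\Lambda=\kappa d$ and $n=2k-1$. On $(\R^d)^{\otimes k}$ define
\[
T=\sum_j\nu_j\,v_j^{\otimes k}(v_j^{\otimes k})^\top,
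\]
and let $\Pi$ be its spectral projection onto the eigenvalues that are at least $1/\Lambda$. Put $\pi_i=\|\Pi u_i^{\otimes k}\|^2\in[0,1]$. The range of $T$ lies in that of $P^{\otimes k}$, so also $\pi_i=\|\Pi v_i^{\otimes k}\|^2$. Each summand of $T$ is dominated by $T$, which gives
\[
\nu_i(\|v_i\|^{2k}-\pi_i)=\nu_i\|(I-\Pi)v_i^{\otimes k}\|^2\le\|(I-\Pi)T(I-\Pi)\|\le1/\Lambda.
\]
Summing over $S$ and using Lemma~\ref{lem:iso}, we obtain
\begin{equation}\label{eq:rank}
\sum_i\nu_i(1-\pi_i)\le\theta_0+|S|/\Lambda.
\end{equation}

With $T^+$ the pseudoinverse, define a tensor of order $n$, linear in $u\in\R^d$, by
\[
A_u=\sum_j\omega_j\otimes h_j,\qquad\omega_j=\sqrt{\nu_j}\,\Pi T^+v_j^{\otimes k},\qquad h_j=\sqrt{\nu_j}\,\ip u{v_j}v_j^{\otimes(k-1)}.
\]
Since $\Pi T^+T=\Pi$, we have
\begin{equation}\label{eq:diag}
A_{u_i}(u_i,\dots,u_i)=\pi_i.
\end{equation}
A \emph{flattening} of a tensor is a matrix obtained by dividing its modes into a nonempty set of row modes and a nonempty set of column modes. Let $\|A\|_*\le\|A\|_F$ be the largest operator norm of a flattening. For a unit vector $u$, split $A_u=A_u'+A_u''$ into the sums over near and far $j$.

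\begin{lemma}\label{lem:tensor}
For every unit vector $u$,
\[
\|A_u\|_F^2,\ \|A_u''\|_F^2\le\kappa K,\qquad\|A_u'\|_F^2\le\kappa r(u),\qquad\|A_u''\|_*\le\kappa Kd^{-1/4}.
\]
\end{lemma}
\begin{proof}
The operator $\sum_j\omega_j\omega_j^\top=\Pi T^+$ is dominated by both $\Lambda I$ and $\Lambda^2T$. By the first bound, any index set $R$ satisfies
\[
\Big\|\sum_{j\in R}\omega_j\otimes h_j\Big\|_F^2\le\Lambda\sum_{j\in R}\|h_j\|_F^2\le\kappa d\sum_{j\in R}\nu_j\ip u{v_j}^2.
\]
This proves the Frobenius bounds.

In any flattening, some mode of $\omega_j$ and some mode of $h_j$ lie on opposite sides. After transposing, assume the former is a row mode and the latter a column mode. The flattening of $A_u''$ is $\sum_{j\text{ far}}\Omega_j\otimes H_j$, where $\Omega_j,H_j$ are the corresponding reshapings of $\omega_j,h_j$. Writing it as a block row $(\Omega_j\otimes I)_j$ times a block column $(I\otimes H_j)_j$ bounds its squared norm by
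\[
\Big\|\sum_j\Omega_j\Omega_j^\top\Big\|\cdot\Big\|\sum_{j\text{ far}}H_j^\top H_j\Big\|.
\]
The first sum is a partial trace of $\sum_j\omega_j\omega_j^\top\preceq\Lambda^2T$ that retains at least one mode. It is therefore dominated by $\Lambda^2\sum_j\nu_jv_jv_j^\top\otimes I$. The second sum is dominated by $d^{-1/2}\sum_j\nu_jv_jv_j^\top\otimes I$. By Lemma~\ref{lem:iso}, the product is at most $\Lambda^2d^{-1/2}(K/d)^2=\kappa^2K^2d^{-1/2}$.
\end{proof}

Let $z_0,z_1,\dots,z_n$ be independent standard Gaussian vectors in $\R^d$. For a tensor $A$ of order $n$, put $b_A=A(\cdot,z_2,\dots,z_n)\in\R^d$.

\begin{lemma}\label{lem:chaos}
For tensors $A,B$ of order $n\le5$, $\ \Var\ip{b_A}{b_B}\le81\|A\|_*^2\|B\|_F^2$.
\end{lemma}
\begin{proof}
The inner product is multilinear in the matrices $z_lz_l^\top=I+W_l$, $2\le l\le n$. Expanding gives mutually orthogonal terms indexed by $R\subseteq\{2,\dots,n\}$, and the term $R=\emptyset$ is the mean. For $R\ne\emptyset$ the term is $\ip{A_RB_R^\top}{\bigotimes_{l\in R}W_l}$, where $A_R,B_R$ are the flattenings with row modes $R$. The $W_l$ are independent and centered, and each has covariance operator of norm $2$. So this term has second moment at most $2^{|R|}\|A\|_*^2\|B\|_F^2$. Finally, $\sum_R2^{|R|}=3^{n-1}\le81$.
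\end{proof}

\subsection{Completing the Proof}
\textbf{Step 1: The test vector.} Define a random vector $X$ by $\ip uX=A_u(z_1,\dots,z_n)$. By Lemma~\ref{lem:tensor}, $\E XX^\top\preceq\kappa KI$. Put
\[
\alpha=\frac{\tau^{-10}}{5e\sqrt K}\gtrsim1,\qquad\eta=\pm\frac\alpha{\sqrt\kappa},\qquad\xi=\frac{z_1+\dots+z_n+\eta X+(I-\eta^2\E XX^\top)^{1/2}z_0}{\sqrt{2k}}.
\]
The sign of $\eta$ will be chosen later. Since $X$ is uncorrelated with every $z_l$, we have $\E\xi\xi^\top=I$.

Given $z_2,\dots,z_n$, the vector $\xi$ is Gaussian with mean $\bar z=(z_2+\dots+z_n)/\sqrt{2k}$. Note that $\bar z\sim N(0,(1-1/k)I)$. Write the conditional covariance as $Q=I/k+\Delta$. For a unit vector $u$, with $b_u=b_{A_u}$,
\[
\delta_u:=u^\top\Delta u=\delta_u'+\delta_u'',\qquad\delta_u'=\frac\eta k\ip u{b_u},\qquad\delta_u''=\frac{\eta^2}{2k}\big(\|b_u\|^2-\E\|b_u\|^2\big).
\]
We have $\|\ip u{b_u}\|_{L^2}=\|A_u(u,\cdot,\dots,\cdot)\|_F\le\|A_u'\|_F+\|A_u''\|_*$. By Lemma~\ref{lem:chaos}, the standard deviation of $\|b_u\|^2$ is at most
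\[
9\|A_u'\|_F^2+9\|A_u''\|_*\big(2\|A_u'\|_F+\|A_u''\|_F\big).
\]
Lemma~\ref{lem:tensor} and $\alpha^2r(u)\le1$ now give, uniformly in $u$,
\begin{equation}\label{eq:delta}
\|\delta_u''\|_{L^2}\le3\alpha^2r(u)+o(1),\qquad\|\delta_u\|_{L^2}\le4\alpha\sqrt{r(u)}+o(1).
\end{equation}

\textbf{Step 2: Admissibility.} For an independent uniform unit vector $U$,
\[
\E r(U)\le d^{3/2}\sum_j\nu_j\E\ip U{v_j}^4\le\frac{3K}{\sqrt d},\qquad\E_U(U^\top\Delta U)^2=\frac{(\tr\Delta)^2+2\|\Delta\|_F^2}{d(d+2)}.
\]
So \eqref{eq:delta} implies $\E(\tr\Delta)^2+\E\|Q\|_F^2=o(d^2)$. Given $z_2,\dots,z_n$, the variable $\|\xi\|^2$ has mean $\|\bar z\|^2+d/k+\tr\Delta$ and variance at most $2\|Q\|_F^2+4\|\bar z\|^2\|Q\|_F$. Hence $\E(\|\xi\|^2-d)^2=o(d^2)$, and $\xi$ is admissible.

\textbf{Step 3: Expansion at one atom.} Fix $i$, and abbreviate $u=u_i$, $a=a_i$, $\delta=\delta_u$ and $y=a-\ip u{\bar z}$. Then
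\[
\E(\ip u\xi-a)_+=\E J(y,1/k+\delta),\qquad\E J(y,1/k)=J(a),\qquad\E\varphi_{1/k}(y)=\varphi(a).
\]
The variables $y$ and $\delta$ are dependent, and we separate them as follows. Let $F$ be a Gaussian polynomial of degree at most $8$, let $0\le\chi\le1$ be any random variable, and let $j\in\{1,2\}$. H\"older's inequality with exponent $\tau^2$, (T3) and $\varphi(t)\ge e^{-\tau^2}$ give
\begin{equation}\label{eq:holder}
\E[|F|^j\chi]\le\|F\|_{L^{j\tau^2}}^j(\E\chi)^{1-1/\tau^2}\lesssim\|F\|_{L^2}^j\big(\E\chi+\varphi(t)\big).
\end{equation}
Both $\delta$ and $\delta_u''$ have degree at most $2(n-1)\le8$. By \eqref{eq:delta}, $\|\delta\|_{L^2}\le5\alpha\sqrt K=\tau^{-10}/e$ for large $d$. So (T3) gives $\|\delta\|_{L^{\tau^2}}\le\sigma/e$, and hence $\Pr(|\delta|>\sigma)\le e^{-\tau^2}\le\varphi(t)$.

Let $\mathcal R=J(y,1/k+\delta)-J(y,1/k)-\frac12\varphi_{1/k}(y)\delta$. When $|\delta|\le\sigma$, use Taylor's theorem with \eqref{eq:Jder} and \eqref{eq:env}. When $|\delta|>\sigma$, use $|\mathcal R|\le\sqrt{|\delta|}+|\delta|\lesssim\delta^2$. Together these give
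\[
|\mathcal R|\lesssim\delta^2\big(\varphi_{1/k}(y)+\varphi(t)+\one\{|\delta|>\sigma\}\big).
\]
Since $\varphi_{1/k}\le1$, we may apply \eqref{eq:holder} and then \eqref{eq:delta} to obtain
\[
\E|\mathcal R|+\E[\varphi_{1/k}(y)|\delta_u''|]\lesssim(\varphi(a)+\varphi(t))\,(r(u)+o(1)).
\]

It remains to compute the contribution of $\delta_u'$. Put $g_l=\ip u{z_l}$, so that $y=a-(g_2+\dots+g_n)/\sqrt{2k}$. Multilinearity and \eqref{eq:diag} give $\E[\ip u{b_u}\mid g_2,\dots,g_n]=\pi_ig_2\cdots g_n$. Gaussian integration by parts in these $2k-2$ variables yields
\[
\tfrac12\E[\varphi_{1/k}(y)\delta_u']=\frac{\eta\pi_i}{(2k)^k}\,\E\varphi_{1/k}^{(2k-2)}(y)=\frac{\eta\pi_i\psi(a)}{(2k)^k}.
\]

\textbf{Step 4: Summing over the atoms.} Step 3 and \eqref{eq:nubar} give
\[
\cD(\xi)\ge-\frac\eta{(2k)^k\varphi(t)}\sum_iw_i\psi(a_i)\pi_i-\tau^C\sum_i\bar\nu_ir(u_i)-o(1).
\]
Choose the sign of $\eta$ so that the first term is nonnegative. Lemmas~\ref{lem:base}(b) and~\ref{lem:cluster} then imply
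\[
\frac1{\sqrt\kappa}\cdot\frac{|\sum_iw_i\psi(a_i)\pi_i|}{\varphi(t)}\lesssim\beta.
\]
If $|S|\le\theta_0\Lambda$, then \eqref{eq:rank} and Lemma~\ref{lem:base}(c) turn this into $\kappa^{-1/2}\le\tau^{C_1}\beta$, for an absolute constant $C_1$. Choose $\kappa=(2\tau^{C_1}\beta)^{-2}$, for which that inequality is false. Then $|S|>\theta_0\kappa d$, and Lemma~\ref{lem:base}(a) gives
\[
N\varphi(t)\gtrsim|S|\gtrsim d/\beta^2.
\]
This proves Theorem~\ref{thm:core}.\qed

\section{Proofs for the Optimal Bit-Width}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t_\epsilon>0$ be the unique solution of $t=\lambda J(t)$, and put $\tau_\epsilon=2+t_\epsilon$. The variable $\sqrt d\,U_1$ has variance one and converges in law to $g$, so $\E(\sqrt d\,U_1-t)_+\to J(t)$. By monotonicity in $t$, equation \eqref{eq:mstar} gives $\sqrt d\,m_*\to t_\epsilon$. Thus $\OPT\sim d/t_\epsilon^2$.

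Apply \eqref{eq:Jbd} to $e^\epsilon=1+t_\epsilon/J(t_\epsilon)$. It gives $e^\epsilon\le6\tau_\epsilon^3/\varphi(t_\epsilon)$, and also $e^\epsilon\ge1/\varphi(t_\epsilon)$ if $t_\epsilon\ge1$. Consequently, for an absolute constant $C_2$,
\begin{equation}\label{eq:teps}
\epsilon-C_2\ln(2+\epsilon)\le t_\epsilon^2/2\le\epsilon+1/2,\qquad\ln\tau_\epsilon=O(\ln(2+\epsilon)).
\end{equation}

\textbf{Part 1: Upper bound.} Put $\epsilon'=\epsilon/(1+\gamma)+C_2\ln(2+\epsilon)+2$. If $\epsilon'\ge\epsilon$, apply Theorem~\ref{thm:upper} with parameters $(\epsilon,\gamma/2)$. The MSE is $(1+\gamma/2)\OPT+\gamma/2$, which is at most $(1+\gamma)\OPT$ once $\OPT\ge1$.

If $\epsilon'<\epsilon$, apply it with parameters $\epsilon'$ and $\gamma'=1/(2+\epsilon)$. The resulting quantizer is also $\epsilon$-LDP, and its MSE is asymptotic to $(1+\gamma')d/t_{\epsilon'}^2$. By \eqref{eq:teps},
\[
\frac{t_{\epsilon'}^2}2\ge\frac\epsilon{1+\gamma}+2>\frac{1+\gamma'}{1+\gamma}\cdot\frac{t_\epsilon^2}2.
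\]
So the MSE is below $(1+\gamma)\OPT$ for large $d$. In both cases, $M\le(2+\epsilon)^Cde^{\epsilon/(1+\gamma)}/\gamma^2$.

\textbf{Part 2: Lower bound.} Consider an $(\epsilon,M)$-quantizer with MSE at most $(1+\gamma)\OPT$. It satisfies $\E\|\hat x\|^2\le d/\rho^2$, where $\rho^2=dm_*^2/(1+\gamma)\to t_\epsilon^2/(1+\gamma)$. Let $C_3$ be a large absolute constant.

Suppose $\gamma>\tau_\epsilon^{-C_3}$. Then $\ln(1/\gamma)=O(\ln(2+\epsilon))$, and the claim follows from Theorem~\ref{thm:sidak} and \eqref{eq:teps}.

Suppose $\gamma\le\tau_\epsilon^{-C_3}$, and put $t=t_\epsilon/(1+\gamma)$. For large $d$ we have $t\le\rho$, so Lemma~\ref{lem:reduce} applies with $m=t/\sqrt d$. It gives a measure $\mu$ on at most $2M$ points such that
\[
\int(\ip ux-t)_+\,d\mu\ge\frac t\lambda=\frac{J(t_\epsilon)}{1+\gamma}\qquad\text{whenever }\|x\|=\sqrt d.
\]
For $a\ge0$, the bounds \eqref{eq:Jbd} and $\Pr(g>a)\le\frac12e^{-a^2/2}$ give
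\[
-(\ln J)'(a)=\Pr(g>a)/J(a)\le7(1+a)^2.
\]
Since $t_\epsilon-t\le\gamma\tau_\epsilon$, it follows that $J(t_\epsilon)/(1+\gamma)\ge(1-\beta)J(t)$ with $\beta=8\gamma\tau_\epsilon^3$. If $C_3$ is large enough, Theorem~\ref{thm:core} applies, and also
\[
\varphi(t)\le e^{\gamma t_\epsilon^2}\varphi(t_\epsilon)\le6e\,\tau_\epsilon^3e^{-\epsilon}.
\]
We conclude that $M\ge\tau_\epsilon^{-C}de^\epsilon/\gamma^2$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:b}]
For the upper bound in (i), apply Theorem~\ref{thm:upper} with $\gamma=1$ and privacy parameter $\epsilon\wedge(b/2)$, and use \eqref{eq:order}. This needs at most $Cde^{b/2}\le2^bd$ messages once $b$ exceeds an absolute constant. For the lower bound, averaging Lemma~\ref{lem:reduce} over $x$ gives $m\le m_*$, so $V\ge\OPT$ and \eqref{eq:order} applies. Theorem~\ref{thm:sidak} gives $\rho^2\le Cb$, so also $V+1\ge cd/b$.

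For (ii), Theorem~\ref{thm:main} provides constants $0<a_\epsilon\le A_\epsilon$ with $a_\epsilon d/\gamma^2\le2^{B(d,\epsilon,\gamma)}\le A_\epsilon d/\gamma^2$ for $\gamma\in(0,1]$ and large $d$. Use the upper bound with $\gamma=\sqrt{A_\epsilon}\,2^{-b/2}$ and the lower bound with $\gamma=\frac12\sqrt{a_\epsilon}\,2^{-b/2}$.
\end{proof}

\end{document}
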